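\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\numberwithin{equation}{section}
\begin{document}
\title{A short proof of the dependence properties
of a semiparametric family of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Amblard and Girard characterized eight concepts of positive
dependence for the copulas $uv+\theta\phi(u)\phi(v)$. We prove their theorem
directly from the definitions. Its six assertions on tails, corner sets,
stochastic monotonicity and total positivity follow together from one cycle
of three implications, with no discussion of the sign of $\phi$.
We also remove the smoothness assumption from their result on the SI ordering.
\end{abstract}

\section{Introduction}

By Sklar's Theorem \cite{SKLAR}, the dependence between two continuous random
variables is encoded in their copula. Some of the most tractable copulas are
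obtained by adding a product of two univariate functions to the independence
copula. This construction goes back to Farlie \cite{FAR} and Sarmanov
\cite{SAR}. It is studied in \cite{LEE,RU}, and a mixture representation is
given in \cite{BW}. For the symmetric family $uv+\theta\phi(u)\phi(v)$, the
main result of Amblard and Girard (\cite{AG}, Theorem 3) describes eight
concepts of positive dependence in terms of $\phi$.

Two of its assertions are one-line computations, which we keep. The other six
are treated in \cite{AG} as six separate equivalences, two of them by analogy.
The proofs rely on three criteria quoted from \cite{NELSEN} (Theorem 5.2.5,
Corollaries 5.2.11 and 5.2.17). For tail and stochastic monotonicity, both
directions are split into cases according to the sign of $\phi$. The extension
\cite{AG09} to a larger family also goes through quoted criteria and a study
of signs.

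Here, the six concepts are arranged in three pairs, each made of a weak and a
strong concept and attached to a slope of the graph of $\phi$. We show for the
three pairs at once that
$$
\mbox{weak concept}\ \Rightarrow\ \mbox{monotone slope}\ \Rightarrow\
\mbox{strong concept}\ \Rightarrow\ \mbox{weak concept}.
$$
The passage from the slope to the weak concept, where the sign of $\phi$ had
to be matched with the direction of monotonicity, is no longer needed, and no
criterion is quoted.

The simplification lies in this arrangement, and the ingredients are known.
The determinant (\ref{det}) is computed in \cite{AG}, once for the copula and
once for its density; see also \cite{LEE} for Sarmanov densities. The last
implication of the cycle is classical \cite{LEH,EP,NELSEN}, and its corner set
case is used in \cite{AG09}. The link between total positivity and corner sets
is classical as well \cite{NELSEN}, and we derive it from the lattice form of
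total positivity used in \cite{KR}. All these facts are proved below.

Section \ref{secdef} expresses the probabilities of interest through slopes.
Section \ref{secdep} contains the proof of the theorem, followed by an
application of the same formulas to dependence orderings.

\section{Definition and basic properties}
\label{secdef}

Let $I=[0,1]$. As in \cite{AG}, $\phi$ is any function on $I$ with
$\phi(0)=\phi(1)=0$ and $|\phi(x)-\phi(y)|\leq|x-y|$ for all $x,y\in I$, and
$$
C_\theta(u,v)=uv+\theta\phi(u)\phi(v),\qquad \theta\in[-1,1].
$$
Being Lipschitz, $\phi$ is the integral of its almost everywhere derivative.
We fix a version $\phi':I\to[-1,1]$ of this derivative, chosen monotone if
$\phi$ is concave or convex. Conversely, if $\phi'$ is monotone outside a null
set, then its integral $\phi$ is concave or convex.

The function $C_\theta$ is the distribution function of a pair $(U,V)$ with
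uniform margins and density
\begin{equation}
\label{dens}
c_\theta(u,v)=1+\theta\phi'(u)\phi'(v)\in[0,2].
\end{equation}
For a nonempty interval $A=(a,b]\subset I$ of length $|A|$, let
$m(A)=(\phi(b)-\phi(a))/(b-a)$ be the slope of $\phi$ over $A$.
Integrating (\ref{dens}) gives, for such intervals $A$ and $B$,
\begin{align}
P(U\in A,\,V\in B)&=|A|\,|B|\,[1+\theta\, m(A)\,m(B)],\label{rect}\\
P(V\leq v\mid U\in A)&=v+\theta\,\phi(v)\,m(A).\label{cond}
\end{align}
With $m(\{u\})=\phi'(u)$, formula (\ref{cond}) also gives a version of the
conditional distribution of $V$ given $U=u$.

\section{Concepts of dependence}
\label{secdep}

Let $(X,Y)$ have copula $C_\theta$ and continuous margins $F$ and $G$. We take
$U=F(X)$ and $V=G(Y)$.

\subsection{Positive dependence}

The concepts considered in \cite{AG} are defined by the following conditions,
required for all values of the free variables for which they make sense.
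\begin{itemize}
\item PFD (positive function dependence):
$\mathrm{Cov}(g(X),g(Y))\geq0$ for every integrable $g$.
\item PQD (positive quadrant dependence):
$P(X\leq x,Y\leq y)\geq F(x)G(y)$.
\item LTD (left tail decreasing):
$P(Y\leq y\mid X\leq x)$ is nonincreasing in $x$.
\item RTI (right tail increasing):
$P(Y\leq y\mid X>x)$ is nonincreasing in $x$.
\item SI (stochastically increasing):
$P(Y\leq y\mid X=x)$ is nonincreasing in $x$, outside a null set for the law
of $X$.
\item LCSD (left corner set decreasing):
$P(X\leq x,Y\leq y\mid X\leq x',Y\leq y')$ is nonincreasing in $x'$ and $y'$.
\item RCSI (right corner set increasing):
$P(X>x,Y>y\mid X>x',Y>y')$ is nondecreasing in $x'$ and $y'$.
\item TP2 density: some version $h$ of the joint density is totally positive
of order 2, that is,
$h(x_1,y_1)h(x_2,y_2)\geq h(x_1,y_2)h(x_2,y_1)$ for $x_1\leq x_2$ and
$y_1\leq y_2$.
\end{itemize}
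As usual, the last seven conditions hold for $(X,Y)$ if and only if they hold
for $(U,V)$. Indeed, $X=F^{-1}(U)$ and $Y=G^{-1}(V)$ almost surely. These
strictly increasing maps only relabel the thresholds, infinite ones being
reached as limits. When the margins have densities, they also multiply the
joint density by one nonnegative factor in each variable, which preserves
total positivity. Since $C_\theta$ is symmetric, it follows that the roles of
$X$ and $Y$ may be interchanged in LTD, RTI and SI.

\begin{theo}[Amblard and Girard \cite{AG}]
\label{main}
Let $0<\theta\leq1$. The following holds for $(X,Y)$, where it is understood
that $F=G$ in {\bf (i)} and that the margins have densities in {\bf (viii)}.
\begin{description}
\item[(i)] PFD always holds.
\item[(ii)] PQD $\Leftrightarrow$ $\phi\geq0$ on $I$ or $\phi\leq0$ on $I$.
\item[(iii)] LTD $\Leftrightarrow$ $\phi(u)/u$ is monotone.
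\item[(iv)] RTI $\Leftrightarrow$ $\phi(u)/(u-1)$ is monotone.
\item[(v)] LCSD $\Leftrightarrow$ LTD.
\item[(vi)] RCSI $\Leftrightarrow$ RTI.
\item[(vii)] SI $\Leftrightarrow$ $\phi$ is concave or convex.
\item[(viii)] TP2 density $\Leftrightarrow$ SI.
\end{description}
\end{theo}

\noindent{\bf Proof: }
We work with $(U,V)$, replacing $g$ by $g\circ F^{-1}$ in {\bf (i)}.
By (\ref{dens}), $\mathrm{Cov}(g(U),g(V))=\theta(\int_0^1g\phi')^2\geq0$,
which is {\bf (i)}. PQD reads $\phi(u)\phi(v)\geq0$ for all $u,v$, which is
{\bf (ii)}.

Assertions {\bf (iii)}--{\bf (viii)} say that, in each row of the following
table, the two concepts are equivalent to the monotonicity of $s$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$A_u$ & $s(u)=m(A_u)$ & weak concept & strong concept\\
\hline
$(0,u]$, $u>0$ & $\phi(u)/u$ & LTD & LCSD\\
$(u,1]$, $u<1$ & $\phi(u)/(u-1)$ & RTI & RCSI\\
$\{u\}$ & $\phi'(u)$ & SI & TP2 density\\
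\hline
\end{tabular}
\end{center}
The weak concept states that $P(V\leq v\mid U\in A_u)$ is nonincreasing in
$u$. In each of the first two rows, call the sets $A_u\times A_v$ corners, and
write $P(Q)$ for $P((U,V)\in Q)$. The strong concept then states that
$P(Q\mid R)\leq P(Q\mid R')$ for all corners $Q$ and $R'\subset R$.

\medskip
\noindent{\it Weak $\Rightarrow$ monotone.}
If $\phi=0$, then $s=0$. Otherwise, fix $v$ with $\phi(v)\neq0$.
By (\ref{cond}), $s(u)$ is an affine function of $P(V\leq v\mid U\in A_u)$,
so it is monotone. (In the third row this holds outside a null set, hence
everywhere by the choice of $\phi'$.)

\medskip
\noindent{\it Monotone $\Rightarrow$ strong.}
The function $k(u,v)=1+\theta s(u)s(v)$ is TP2, since
\begin{equation}
\label{det}
k(u_1,v_1)k(u_2,v_2)-k(u_1,v_2)k(u_2,v_1)
=\theta\,[s(u_2)-s(u_1)]\,[s(v_2)-s(v_1)].
\end{equation}
In the third row, $k$ is the density and we are done. In the other two,
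(\ref{rect}) shows that $P(A_u\times A_v)=|A_u|\,|A_v|\,k(u,v)$ is TP2.
In other words, any two corners satisfy
$$
P(Q_1)\,P(Q_2)\leq P(Q_1\cap Q_2)\,P(Q_1\vee Q_2),
$$
where $Q_1\vee Q_2$ is the smallest corner containing both: this is an
identity for nested corners, and the TP2 inequality otherwise.
For $Q_1=Q\cap R$ and $Q_2=R'\subset R$ we have $Q_1\vee Q_2\subset R$, so
$P(Q\cap R)P(R')\leq P(Q\cap R')P(R)$, as required.

\medskip
\noindent{\it Strong $\Rightarrow$ weak.}
In the first two rows, take $Q=(0,1]\times A_v$ and condition on the corners
$A_u\times(0,1]$. In the third, let $c$ be a TP2 density, fix $v$, and put
$p(u)=\int_0^vc(u,t)\,dt=P(V\leq v\mid U=u)$. Take $u_1\leq u_2$ in the set of
full measure where $\int_0^1c(u,t)\,dt=1$. Integrating the TP2 inequality over
$v_1\leq v<v_2$ gives $p(u_1)(1-p(u_2))\geq(1-p(u_1))p(u_2)$, that is,
$p(u_1)\geq p(u_2)$.
\hfill$\Box$\\

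\noindent The convention $F=G$ in {\bf (i)} is implicit in \cite{AG}, where
the computation is made with uniform margins. It cannot be dropped: for
$(X,Y)=(U,V+1)$ and $g=\mathbf{1}_{(0,t]}-\mathbf{1}_{(1,1+t]}$, the
covariance is $-\theta\phi(t)^2$.

As an illustration, the three slopes of $\phi(u)=u(1-u)$ are $1-u$, $-u$ and
$1-2u$, so the Farlie-Gumbel-Morgenstern copulas with $\theta>0$ have all
eight properties. For $\phi(u)=u(1-u)^2$, only the first slope is monotone,
and the pair is LCSD but neither RTI nor SI.

\subsection{Dependence orderings}

Formula (\ref{cond}) also allows us to compare two values of the parameter.
Write $K_\theta(v|u)=v+\theta\phi(v)\phi'(u)$ and
$K_\theta^{-1}(p|u)=\min\{w\in I: K_\theta(w|u)\geq p\}$.
The family $\{C_\theta\}$ is called SI ordered if
$$
T(u)=K_{\theta'}^{-1}\bigl(K_\theta(v|u)\,\big|\,u\bigr)
$$
is nondecreasing in $u$ whenever $-1\leq\theta<\theta'\leq1$ and $0<v<1$.
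The sufficiency part of the next result is obtained in \cite{AG},
Theorem 4(ii), for twice differentiable $\phi$, from a differential criterion
in \cite{JOE}. The proof below applies to every generator, for instance to
$\phi(u)=\min(u,1-u)$.

\begin{theo}
The family $\{C_\theta\}$ is SI ordered if and only if $\phi$ is concave or
convex.
\end{theo}

\noindent{\bf Proof: }
Suppose that the family is SI ordered, and take $\theta=0$, $\theta'=1$.
The quantiles of $K_1(\cdot|u)$ are then nondecreasing in $u$, so $C_1$ is SI
and Theorem \ref{main}{\bf (vii)} applies.

For the converse, the case $\phi=0$ is trivial and $\phi$ may be replaced by
$-\phi$. We may thus assume that $\phi$ is concave and positive on $(0,1)$.
For $w\in I$,
$$
T(u)\leq w\iff w-v+\kappa\,\phi'(u)\geq0,\qquad\mbox{where }
\kappa=\theta'\phi(w)-\theta\phi(v).
$$
It suffices to show that this inequality persists when $u$ decreases. If
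$\kappa\geq0$, this holds because $\phi'$ is nonincreasing. If $\kappa<0$, then
$$
0>\kappa>\theta'[\phi(w)-\phi(v)]\geq-|w-v|,
$$
so $w-v+\kappa\phi'(u)$ has the sign of $w-v$ for every $u$.
\hfill$\Box$

\section{Conclusion}

In this family, conditioning one variable on an interval acts on the other
only through the slope of $\phi$ over that interval. Left tails, right tails
and points give three slopes, and one argument shows that the monotonicity of
each is equivalent to two concepts of dependence. This accounts at once for
the characterizations found in \cite{AG} and for the coincidence of LTD with
LCSD, of RTI with RCSI, and of SI with the TP2 density property.

\begin{thebibliography}{99}

\bibitem{AG} C. Amblard and S. Girard (2002). Symmetry and dependence
properties within a semiparametric family of bivariate copulas.
{\it J. Nonparametr. Stat.}, {\bf 14}, 715--727. arXiv:1103.5953.

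\bibitem{AG09} C. Amblard and S. Girard (2009). A new extension of bivariate
FGM copulas. {\it Metrika}, {\bf 70}, 1--17. arXiv:1103.5921.

\bibitem{BW} C. Blier-Wong (2026). Stochastic representation of Sarmanov
copulas. arXiv:2601.09016.

\bibitem{EP} J. D. Esary and F. Proschan (1972). Relationships among some
concepts of bivariate dependence. {\it Ann. Math. Statist.}, {\bf 43},
651--655.

\bibitem{FAR} D. J. G. Farlie (1960). The performance of some correlation
coefficients for a general bivariate distribution. {\it Biometrika},
{\bf 47}, 307--323.

\bibitem{JOE} H. Joe (1997). {\it Multivariate Models and Dependence
Concepts}. Chapman \& Hall.

\bibitem{KR} S. Karlin and Y. Rinott (1980). Classes of orderings of measures
and related correlation inequalities. I. Multivariate totally positive
distributions. {\it J. Multivariate Anal.}, {\bf 10}, 467--498.

\bibitem{LEE} M.-L. T. Lee (1996). Properties and applications of the Sarmanov
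family of bivariate distributions. {\it Comm. Statist. Theory Methods},
{\bf 25}, 1207--1222.

\bibitem{LEH} E. L. Lehmann (1966). Some concepts of dependence.
{\it Ann. Math. Statist.}, {\bf 37}, 1137--1153.

\bibitem{NELSEN} R. B. Nelsen (1999). {\it An Introduction to Copulas}.
Springer.

\bibitem{RU} J. A. Rodr\'{\i}guez-Lallena and M. \'Ubeda-Flores (2004). A new
class of bivariate copulas. {\it Statist. Probab. Lett.}, {\bf 66}, 315--325.

\bibitem{SAR} O. V. Sarmanov (1966). Generalized normal correlation and
two-dimensional Fr\'echet classes. {\it Soviet Math. Dokl.}, {\bf 7}, 596--599.

\bibitem{SKLAR} A. Sklar (1959). Fonctions de r\'epartition \`a $n$ dimensions
et leurs marges. {\it Publ. Inst. Statist. Univ. Paris}, {\bf 8}, 229--231.

\end{thebibliography}
\end{document}
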